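# Near convex hull bounds for the recourse problem in robust location transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage robust location transportation problem with $m$ sources, $n$ customers and a budget of uncertainty $\Gamma$, the recourse problem can be written as a mixed integer program with one big-$M$ per customer. Call *hull bound* the bound obtained by convexifying all its constraints except the budget. With the constants of Gabrel, Lacroix, Murat and Remli, the linear relaxation can exceed the hull bound by a factor close to $n/\Gamma$. We replace each constant by a scale of constants. For nonnegative costs, an integer budget and supplies that cover the largest demands, this gives an exact formulation, with the same binary variables, whose relaxation is within a factor $1+\varepsilon$ of the hull bound. Its size is $O(mn\,\varepsilon^{-2}\log n\log(n\Delta/\varepsilon))$, where $\Delta$ is the ratio of the largest to the smallest positive cost. Its constraints depend on neither supplies nor demands. The hull bound equals the optimum when the worst-case cost is concave in the budget, and can be larger otherwise. We construct instances on which it is exact while decision rules and constraint-product relaxations (linear or semidefinite) of any fixed degree lose a power of $n$.

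*Keywords:* Robust optimization; Location transportation problem; Mixed integer linear programming; Extended formulation; Convex hull

## 1. Introduction

In 2-stage robust optimization [3], some decisions are fixed before the data are known and the others are adjusted afterwards. The location transportation problem is a standard example: warehouses are opened and stocked first, and shipments follow the demands. With the uncertainty set of Bertsimas and Sim [5], at most $\Gamma$ demands rise above their nominal values. Evaluating a stocking decision then requires the most expensive choice of these demands. This is the *recourse problem*.

Two kinds of methods are available. The first kind is exact. Gabrel et al. [8] linearize the recourse problem with big-$M$ constraints. Their main result is that the dual prices at maximum demand are valid values of $M$. Later exact methods include the column-and-constraint generation of Zeng and Zhao [19] and the network-based algorithms of Simchi-Levi et al. [17], which also solve mixed integer subproblems.

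The second kind computes upper bounds in polynomial time. Ardestani-Jaafari and Delage [1,2] study affine decision rules, relate them to linearized products of constraints, and strengthen them with dual bounds and semidefinite constraints. Xu and Burer [18] derive semidefinite bounds from a copositive program, and Bertsimas et al. [4] use polynomial decision rules.

A natural target for a formulation is the convex hull of the linearized products, intersected with the budget constraint. We call the resulting value the *hull bound*. Explicit hulls for products over a dual network polytope were obtained by Davarnia et al. [6] in the case of one binary variable; see [12] for primal network polytopes. The hull bound itself can be computed for given supplies by oracle methods, because the transportation cost is supermodular in the demands (see Lovász [15] and Long et al. [13]). That approach uses exponentially many inequalities, which change with the supplies.

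Our aim is to approach the hull bound with a small formulation that does not depend on the supplies. Under the assumptions of Section 2, Theorem 1 comes within a factor $1+\varepsilon$ of it, at a size that exceeds that of [8] by a factor $O(\varepsilon^{-2}\log n\log(n\Delta/\varepsilon))$. Theorem 2 shows that no bound of fixed degree, in the sense of Section 4.1, can guarantee even a constant factor. This covers the relaxation of [8], polynomial decision rules, and linear or semidefinite relaxations built from products of constraints.

Several ingredients have precedents. Level-by-level encodings of difference constraints go back at least to Hochbaum and Naor [11]. He and Tawarmalani [10] relax products by truncating a factor at several bounds. Fleischer and Skutella [7] use coarse grids and averaging for flows over time. The new step is a multiplicative smoothing that charges the discretization error on an arc to the cost of that arc, however small the cost is compared with the grid step.

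Section 2 recalls the problem and defines the hull bound. Section 3 gives the formulation and its guarantee. Section 4 contains the lower bounds.

## 2. Robust location transportation problem

There are $m$ sources and a set $N=\{1,\dots,n\}$ of customers, with $n\ge2$. The unit costs $\mu_{ij}$ are nonnegative and not all zero. Let $\mu_{\max}$ be the largest cost, $\mu_{\min}$ the smallest positive cost, and $\Delta=\mu_{\max}/\mu_{\min}$. Customer $j$ has nominal demand $\overline\beta_j\ge0$ and maximum deviation $\hat\beta_j\ge0$. The budget $\Gamma$ is an integer in $[1,n]$. As in [8], the supplies $y\ge0$ satisfy the total recourse condition
$$\sum_i y_i\ \ge\ \sum_j(\overline\beta_j+\hat\beta_j).\tag{1}$$

For $S\subseteq N$, let $\beta^S_j=\overline\beta_j+\hat\beta_j$ if $j\in S$, and $\beta^S_j=\overline\beta_j$ otherwise. The cost of scenario $S$ is
$$\begin{aligned}F(S)&=\min\Big\{\sum_{i,j}\mu_{ij}t_{ij}:\ \sum_jt_{ij}\le y_i,\ \sum_it_{ij}\ge\beta^S_j,\ t\ge0\Big\}\\&=\max\Big\{\sum_j\beta^S_jv_j-\sum_iy_iu_i:\ v_j-u_i\le\mu_{ij},\ u,v\ge0\Big\}.\end{aligned}$$
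By [8, Proposition 1], the recourse problem has value
$$\Phi_y(\Gamma)=\max\{F(S):|S|\le\Gamma\}.$$
We omit the index $y$ when it is fixed. Given costs $d_i,f_i\ge0$ and capacities $C_i$, the robust problem is
$$T_{rob}(\Gamma):\quad\min\Big\{\sum_i(d_iy_i+f_ir_i)+\Phi_y(\Gamma):\ (1),\ 0\le y_i\le C_ir_i,\ r\in\{0,1\}^m\Big\}.$$

### 2.1. The hull bound

**Lemma 1.** *Every optimal dual solution of a scenario can be lowered to an optimal solution with entries in $[0,\mu_{\max}]$.*

**Proof.** Let $s=\min_iu_i$, and replace $u_i$ by $u_i-s$ and $v_j$ by $(v_j-s)^+$. This preserves feasibility and, by (1), optimality. Now some $u_i$ is zero, so $v_j\le\mu_{\max}$ for all $j$. We may then replace each $u_i$ by $\min(u_i,\mu_{\max})$. □

For $W\ge\mu_{\max}$, let $\mathcal P_W$ be the set of points $(u,v,z,\omega)$ such that, for all $i,j$,
$$0\le u_i,v_j\le W,\qquad v_j-u_i\le\mu_{ij},\qquad z_j\in\{0,1\},\qquad0\le\omega_j\le v_jz_j.$$
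Put
$$\operatorname{val}(u,v,\omega)=-\sum_iy_iu_i+\sum_j\overline\beta_jv_j+\sum_j\hat\beta_j\omega_j.$$
By Lemma 1, $F(S)$ is the maximum of val over the points of $\mathcal P_W$ whose $z$ is the indicator of $S$. Hence the maximum of val over $\operatorname{conv}(\mathcal P_W)\cap\{\sum_jz_j\le\Gamma\}$ is
$$\overline\Phi(\Gamma)=\max\{\mathbb E\,F(S):\ S\text{ a random set with }\mathbb E|S|\le\Gamma\}.\tag{2}$$
This is the *hull bound*. Choosing $S\in\{\emptyset,N\}$ gives
$$\overline\Phi(\Gamma)\ge\tfrac\Gamma n\,F(N).\tag{3}$$

Since $\Phi$ is nondecreasing, $\overline\Phi$ is its least concave majorant on $\{0,\dots,n\}$. So the hull bound is exact whenever $\Phi$ is concave, as is the sample curve reported in [8, Section 4.1]. By (2), no convex relaxation gives less than $\overline\Phi(\Gamma)$ if its constraints, apart from $\sum_jz_j\le\Gamma$, retain an optimal solution of every scenario $S\subseteq N$.

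The formulation of [8, Corollary 1] uses the constraints $\omega_j\le v_j$ and $\omega_j\le v^*_j(n)z_j$, where $(u^*(n),v^*(n))$ is an optimal dual solution for $S=N$. Its relaxation has value at most $F(N)\le(n/\Gamma)\overline\Phi(\Gamma)$. This factor is essentially attained.

**Example 1.** Take two sources with supplies $n-1/n$ and $1/n$, and unit costs $1$ and $n+1$. Let $\overline\beta_j=0$ and $\hat\beta_j=1$. Then $F(S)=|S|$ for $S\ne N$ and $F(N)=n+1$, so $\overline\Phi(\Gamma)=(1+1/n)\Gamma$. Since $v_j^*(n)\ge n+1$, the point $u=0$, $v_j=\omega_j=1$, $z_j=\Gamma/n$ is feasible for the relaxation of [8]. Its value is $n$.

## 3. Mixed-integer reformulation with several bounds

The inequality $v_jz_j\le Mz_j+(v_j-M)^+$ holds for every $M\ge0$, whether or not $M$ bounds $v_j$. The two constraints of [8] are the cases $M=0$ and $M=v_j^*(n)$. We use intermediate values as well, and link the overflows $(v_j-M)^+$ through the network.

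Fix a set $\mathcal M$ of *levels* $0=M_0<M_1<\dots<M_K=W$, with $W\ge\mu_{\max}$. For each source $i$, let $\mathcal M_i$ consist of $0$, $W$ and all the nonnegative numbers $M_k-\mu_{ij}$. Introduce continuous variables $U_i(a)$ for $a\in\mathcal M_i$ and $V_j(a)$ for $a\in\mathcal M$. They represent $(u_i-a)^+$ and $(v_j-a)^+$. Set $u_i=U_i(0)$ and $v_j=V_j(0)$, and write $U_i(a)=u_i-a$ for $a<0$. The constraints are, for all $i$ and $j$:
$$\begin{gathered}U_i(W)=V_j(W)=0,\text{ and the slopes of }U_i\text{ and of }V_j\text{ between}\\\text{consecutive points are nondecreasing and lie in }[-1,0];\end{gathered}\tag{4}$$
$$V_j(M_{k-1})-V_j(M_k)\le U_i(M_{k-1}-\mu_{ij})-U_i(M_k-\mu_{ij}),\qquad k=1,\dots,K;\tag{5}$$
$$0\le\omega_j\le M_kz_j+V_j(M_k),\qquad k=0,\dots,K.\tag{6}$$
The new program is
$$Q_{\mathcal M}(y,\Gamma):\quad\max\Big\{\operatorname{val}(u,v,\omega):\ (4),(5),(6),\ \sum_jz_j\le\Gamma,\ z\in\{0,1\}^n\Big\}.$$
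It has $O(mnK)$ variables, constraints and nonzero coefficients. Let $\mathrm{LP}_{\mathcal M}(y,\Gamma)$ be its value when $z$ ranges over $[0,1]^n$. We shall use the nondecreasing ramp functions
$$\rho_k(x)=(x-M_{k-1})^+-(x-M_k)^+.$$

**Proposition 1.** *The solutions of (4)–(6) with binary $z$ project onto $\mathcal P_W$. Hence $Q_{\mathcal M}(y,\Gamma)$ has value $\Phi(\Gamma)$, and $\mathrm{LP}_{\mathcal M}(y,\Gamma)\ge\overline\Phi(\Gamma)$.*

**Proof.** Given a point of $\mathcal P_W$, set $U_i(a)=(u_i-a)^+$ and $V_j(a)=(v_j-a)^+$. Then (4) and (6) hold. Constraint (5) reads $\rho_k(v_j)\le\rho_k(u_i+\mu_{ij})$, which is true.

Conversely, (4) gives $u_i,v_j\in[0,W]$ and $U_i\ge0$. Summing (5) over $k$ gives $v_j\le u_i+\mu_{ij}$. The cases $k=0$ and $k=K$ of (6) give $\omega_j\le\min(v_j,Wz_j)=v_jz_j$. □

Fractional solutions have a probabilistic meaning. For an integrable random variable $Z\ge0$, let $Z^*(\theta)=\inf\{a:\mathbb P(Z>a)\le\theta\}$, $0<\theta<1$, be its nonincreasing quantile function. We use the standard identity (see [16])
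$$\int_0^wZ^*=\inf_{a\ge0}\{aw+\mathbb E(Z-a)^+\},\qquad0\le w\le1.\tag{7}$$

By (4), the negatives of the slopes of $U_i$ and $V_j$ are tail probabilities. So there are random variables $X_i\in\mathcal M_i$ and $Y_j\in\mathcal M$ with $U_i(a)=\mathbb E(X_i-a)^+$ and $V_j(a)=\mathbb E(Y_j-a)^+$. For $Z=Y_j$, the infimum in (7) is attained at a level. Therefore
$$\mathbb EX_i=u_i,\qquad\mathbb EY_j=v_j,\qquad\mathbb E\rho_k(Y_j)\le\mathbb E\rho_k(X_i+\mu_{ij}),\qquad\omega_j\le\int_0^{z_j}Y_j^*.\tag{8}$$

With pseudo-polynomially many levels, a threshold argument gives the hull exactly.

**Proposition 2.** *Suppose the costs are integers and $\mathcal M=\{0,1,\dots,\mu_{\max}\}$. Then (4)–(6) with $z\in[0,1]^n$ is an extended formulation of $\operatorname{conv}(\mathcal P_W)$, and $\mathrm{LP}_{\mathcal M}(y,\Gamma)=\overline\Phi(\Gamma)$.*

**Proof.** Here $X_i$ and $Y_j$ are integer valued, so (8) gives $\mathbb P(Y_j\ge k)\le\mathbb P(X_i+\mu_{ij}\ge k)$ for every integer $k$. Thus $Y_j^*\le X_i^*+\mu_{ij}$. Write $\omega_j=\lambda_j\int_0^{z_j}Y_j^*$ with $\lambda_j\in[0,1]$. For each $\theta$, the point with coordinates
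$$X_i^*(\theta),\qquad Y_j^*(\theta),\qquad\mathbf 1_{\theta<z_j},\qquad\lambda_jY_j^*(\theta)\mathbf 1_{\theta<z_j}$$
belongs to $\mathcal P_W$. Its average over $\theta$ is $(u,v,z,\omega)$. The reverse inclusion follows from Proposition 1. □

### 3.1. Geometric levels

Let $1<q\le2$. Set $M_1=(q-1)\mu_{\min}$ and $M_{k+1}=qM_k$ for $k\ge1$. Let $K$ be the first index with $M_K\ge\mu_{\max}$, and put $\mathcal M(q)=\{M_0,\dots,M_K\}$. In the proofs we also use the levels and ramps with $k>K$. The ramp inequality in (8) remains true for them, since $\rho_k(Y_j)=0$.

For $x\ge0$, let $R(x)$ be the random rounding of $x$ to the two levels surrounding it, with mean $x$. Then $x\mapsto\mathbb E\psi(R(x))$ is the piecewise linear interpolant of a function $\psi$ at the levels.

The inequality $Y_j^*\le X_i^*+\mu_{ij}$ can now fail by a whole grid step, which may be much larger than $\mu_{ij}$. The next lemma shows that, for suitable test functions, rounding costs no more than a small relative increase of $\mu_{ij}$.

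**Lemma 2.** *Let $\alpha>1$, $a>0$, $\psi(x)=x^\alpha/(x^\alpha+a^\alpha)$ and $\kappa=q^{4(\alpha+1)}$. For all $x\ge0$ and $\mu\in\{0\}\cup[\mu_{\min},\infty)$,*
$$\mathbb E\,\psi(R(x+\mu))\le\mathbb E\,\psi(R(x)+\kappa\mu).$$

**Proof.** The case $\mu=0$ is trivial, so let $\mu\ge\mu_{\min}$. If $x<M_1$, then $M_1\le x+\mu\le q\mu$. Hence $R(x+\mu)\le q^2\mu\le\kappa\mu$, and the claim follows because $\psi$ is increasing.

Now let $x\ge M_1$. For $s\ge0$, put
$$A(s)=\mathbb E\psi(R(x+s)),\qquad B(s)=\mathbb E\psi(R(x)+s).$$
Both functions are continuous and increase strictly from $A(0)=B(0)$ to the limit 1. The function $A$ is piecewise linear, and $B$ is smooth with $B'>0$. So $g=B^{-1}\circ A$ is continuous and piecewise smooth. It satisfies $g(0)=0$ and, away from the breakpoints, $g'(s)=A'(s)/B'(g(s))$.

Call two positive numbers *close* if their ratio lies in $[1/q,q]$. The values of $R(x+s)$ are close to $x+s$, and those of $R(x)+g(s)$ are close to $x+g(s)$. Since $A(s)=B(g(s))$ and $\psi$ is strictly increasing, the ratio of $x+s$ to $x+g(s)$ lies in $[q^{-2},q^2]$.

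By the mean value theorem, $A'(s)=\psi'(x')$ for some $x'$ close to $x+s$. Also, $B'(g(s))$ is an average of values $\psi'(x'')$ with $x''$ close to $x+g(s)$. Thus $x'/x''\in[q^{-4},q^4]$. Finally,
$$\Big|\frac{d\ln\psi'(t)}{d\ln t}\Big|=|\alpha-1-2\alpha\psi(t)|\le\alpha+1,$$
so $\psi'(x')\le\kappa\psi'(x'')$. Therefore $g'\le\kappa$, and $A(\mu)=B(g(\mu))\le B(\kappa\mu)$. □

We also need a case of the rearrangement inequality of Lorentz and Shimogaki [14], whose short proof we include.

**Lemma 3.** *Let $Z,E\ge0$ be integrable random variables, possibly dependent, and let $I\subseteq(0,1)$ be an interval of length $w$. Then $\int_I\big((Z+E)^*-Z^*\big)\le\int_0^wE^*$.*

**Proof.** For $a\ge0$, put $Z_a=Z+(E-a)^+$. Then $(Z+E)^*\le a+Z_a^*$. The function $Z_a^*-Z^*$ is nonnegative, and its integral over $(0,1)$ is $\mathbb E(E-a)^+$. So the left side is at most $aw+\mathbb E(E-a)^+$. Now apply (7). □

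For $z\in[0,1]^n$, split $(0,1)$ into at most $n+1$ intervals $I_l$ on which the set $\{j:z_j>\theta\}$ is constant. Denote this set by $S_l$ and the length of $I_l$ by $w_l$.

**Proposition 3.** *For the levels $\mathcal M(q)$ and any $\alpha>1$, every solution of (4)–(6) with $z\in[0,1]^n$ satisfies*
$$\operatorname{val}(u,v,\omega)\le\frac{\alpha}{\alpha-1}\,q^{4(\alpha+1)}\sum_lw_l^{1-1/\alpha}F(S_l).$$

**Proof.** Let $\xi>0$ be independent of all the other random variables, with $\mathbb P(\xi>s)=1/(1+s^\alpha)$. Its quantile function satisfies $\xi^*(\theta)\le\theta^{-1/\alpha}$, so $c=\mathbb E\xi$ is finite. As $\xi$ and $1/\xi$ have the same law, $c=\frac12\mathbb E(\xi+1/\xi)\ge1$. Define
$$\tilde X_i=\xi R(X_i),\qquad\tilde Y_j=\xi Y_j.$$
Jensen's inequality gives $\mathbb E(\tilde Y_j-a)^+\ge\mathbb E(cY_j-a)^+$. With (7) and (8), this yields
$$\int_0^1\tilde X_i^*=cu_i,\qquad\int_0^1\tilde Y_j^*=cv_j,\qquad\int_0^{z_j}\tilde Y_j^*\ge c\,\omega_j.\tag{9}$$

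Fix $a>0$, and take $\psi$ and $\kappa$ as in Lemma 2. Then $\mathbb P(\xi x>a)=\psi(x)$ for all $x\ge0$. The interpolant of $\psi$ is a nonnegative combination of the ramps, and it agrees with $\psi$ on the values of $Y_j$. So (8) and Lemma 2 give
$$\begin{aligned}\mathbb P(\tilde Y_j>a)=\mathbb E\psi(Y_j)&\le\mathbb E\psi(R(X_i+\mu_{ij}))\\&\le\mathbb E\psi(R(X_i)+\kappa\mu_{ij})=\mathbb P(\tilde X_i+\kappa\mu_{ij}\xi>a).\end{aligned}$$
Since $a$ is arbitrary, $\tilde Y_j^*\le(\tilde X_i+\kappa\mu_{ij}\xi)^*$. By Lemma 3,
$$\int_{I_l}(\tilde Y_j^*-\tilde X_i^*)\le\kappa\mu_{ij}\int_0^{w_l}\theta^{-1/\alpha}d\theta=\frac{\alpha\kappa}{\alpha-1}\,\mu_{ij}\,w_l^{1-1/\alpha}.\tag{10}$$

Let $t^l$ be an optimal transportation plan for $S_l$. We use (9), then the feasibility of $t^l$ with the nonnegativity of the quantile functions, and then (10):
$$\begin{aligned}c\operatorname{val}(u,v,\omega)&\le\sum_l\int_{I_l}\Big(\sum_j\beta_j^{S_l}\tilde Y_j^*-\sum_iy_i\tilde X_i^*\Big)\\&\le\sum_l\sum_{i,j}t^l_{ij}\int_{I_l}(\tilde Y_j^*-\tilde X_i^*)\ \le\ \frac{\alpha\kappa}{\alpha-1}\sum_lw_l^{1-1/\alpha}F(S_l).\end{aligned}$$
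The right side is nonnegative and $c\ge1$, which proves the claim. □

We can now state the main result.

**Theorem 1.** *Let $0<\varepsilon\le1$, $q=1+1/\lceil400\,\varepsilon^{-2}\ln n\rceil$ and $\mathcal M=\mathcal M(q)$. The program $Q_{\mathcal M}(y,\Gamma)$ has $n$ binary variables and size*
$$O\big(mn\,\varepsilon^{-2}\log n\,\log(n\Delta/\varepsilon)\big),$$
*and its constraints do not depend on $y$, $\overline\beta$ or $\hat\beta$. For all data satisfying the assumptions of Section 2, its optimal value is $\Phi(\Gamma)$, and*
$$\overline\Phi(\Gamma)\le\mathrm{LP}_{\mathcal M}(y,\Gamma)\le(1+\varepsilon)\,\overline\Phi(\Gamma).$$

**Proof.** The size follows from $K\le2+\log_q(\Delta/(q-1))$. By Proposition 1, only the last inequality remains.

Take a feasible point of the relaxation. Since $\sum_lw_l|S_l|=\sum_jz_j\le\Gamma$, (2) gives $\sum_lw_lF(S_l)\le\overline\Phi(\Gamma)$. By monotonicity of $F$ and (3),
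$$\sum_lF(S_l)\le(n+1)F(N)\le n^3\,\overline\Phi(\Gamma).$$
Hölder's inequality gives
$$\sum_lw_l^{1-1/\alpha}F(S_l)\le\Big(\sum_lw_lF(S_l)\Big)^{1-1/\alpha}\Big(\sum_lF(S_l)\Big)^{1/\alpha}\le n^{3/\alpha}\,\overline\Phi(\Gamma).$$

Apply Proposition 3 with $\alpha=\sqrt{\ln n/(q-1)}\ge2$. Since $\ln\frac\alpha{\alpha-1}\le\frac2\alpha\le\frac{3\ln n}\alpha$, the logarithm of the total factor is at most
$$\frac{6\ln n}\alpha+6\alpha(q-1)=12\sqrt{(q-1)\ln n}\le0.6\,\varepsilon\le\ln(1+\varepsilon).\qquad\square$$

### 3.2. Consequences

When the nominal cost dominates, a guarantee on the extra cost due to uncertainty is more informative. It can be obtained by letting the constraints depend on the nominal prices.

**Corollary 1.** *Let $(u^0,v^0)$ be an optimal dual solution for $S=\emptyset$, and suppose the reduced costs $\mu^0_{ij}=\mu_{ij}+u_i^0-v_j^0$ are not all zero. Build the program of Theorem 1 for the costs $\mu^0$, and add $F(\emptyset)+\sum_j\hat\beta_jv^0_jz_j$ to its objective. Its optimal value is $\Phi(\Gamma)$, and its relaxation has value at most*
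$$F(\emptyset)+(1+\varepsilon)\big(\overline\Phi(\Gamma)-F(\emptyset)\big).$$

**Proof.** We use the lattice argument of [8, Proposition 2]. Let $h_S$ be the dual objective of scenario $S$, let $p$ be optimal for it, and let $p^0=(u^0,v^0)$. The componentwise maximum $p\vee p^0$ and minimum $p\wedge p^0$ are dual feasible, and
$$h_S(p\vee p^0)-h_S(p)\ge h_\emptyset(p\vee p^0)-h_\emptyset(p)=h_\emptyset(p^0)-h_\emptyset(p\wedge p^0)\ge0.$$
So we may impose $p\ge p^0$. Translating by $p^0$ gives
$$F(S)-F(\emptyset)=\sum_{j\in S}\hat\beta_jv_j^0+F^0(S),$$
where $F^0$ is the scenario cost for $\mu^0$. This proves exactness.

Apply Proposition 3 to $F^0$, and use $z_j=\sum_{l:j\in S_l}w_l$ and $w_l\le w_l^{1-1/\alpha}$. The new objective minus $F(\emptyset)$ then satisfies the bound of Proposition 3 with $F-F(\emptyset)$ in place of $F$. This function is nonnegative and nondecreasing, so the proof of Theorem 1 applies to it. □

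Theorem 1 also applies to the whole robust problem, without cutting planes.

**Corollary 2.** *There is a mixed integer linear program of the size given in Theorem 1, whose only integer variables are the $r_i$, with the following property. Each of its optimal solutions gives a feasible solution of $T_{rob}(\Gamma)$ of cost at most*
$$\sum_i(d_iy_i'+f_ir_i')+(1+\varepsilon)\overline\Phi_{y'}(\Gamma)$$
*for every feasible $(y',r')$. In particular, it is within a factor $1+\varepsilon$ of the optimum if $\overline\Phi_{y'}(\Gamma)=\Phi_{y'}(\Gamma)$ at some optimal $(y',r')$.*

**Proof.** The relaxation maximizes a function affine in $y$ over a nonempty polytope independent of $y$. Its dual is therefore a linear minimization program in which $y$ appears only on the right hand side. Substitute this dual for $\Phi_y(\Gamma)$ in $T_{rob}(\Gamma)$, and use $\Phi_y(\Gamma)\le\mathrm{LP}_{\mathcal M}(y,\Gamma)\le(1+\varepsilon)\overline\Phi_y(\Gamma)$. □

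**Remark 1.** For fixed $y$, the constraints $\omega_j\le v_j^*(n)z_j$ of [8] can be added to $Q_{\mathcal M}(y,\Gamma)$ without losing exactness, because Lemma 1 only lowers prices. The relaxation is then never weaker than that of [8].

**Remark 2.** Unless P = NP, no polynomial-time bound stays within a finite factor of $\Phi(\Gamma)$ on all instances. This follows from a clique reduction of the kind used for small Hall violators [9].

Given a graph and $k\ge3$, make each edge a customer with $\overline\beta_j=0$ and $\hat\beta_j=1$. Make each vertex a source of supply $\frac{k-1}2-\frac1{2k}$, and add a source large enough for (1). Costs are 0 from an endpoint and 1 otherwise. Let $\Gamma=\binom k2$. A set of at most $\Gamma$ edges exceeds the supply of its endpoints only if it has exactly $k$ endpoints. That supply is $\binom k2-\frac12$. By Hall's condition, $\Phi(\Gamma)>0$ exactly when there is a $k$-clique.

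## 4. Lower bounds

We first compare Theorem 1 with earlier relaxations, and then examine the spacing of the levels.

### 4.1. Bounds of fixed degree

Let $\mathcal S_\Gamma=\{z\in\{0,1\}^n:\sum_jz_j\le\Gamma\}$ and $p=(u,v)$. Call a vector $\overline p$ *admissible* if every scenario in $\mathcal S_\Gamma$ has an optimal dual solution $p\le\overline p$. The vector $(u^*(n),v^*(n))$ is admissible by [8], and smaller, budget-dependent vectors are allowed.

Consider the affine forms $p_k$, $\overline p_k-p_k$ and $\mu_{ij}+u_i-v_j$. A number $\tau$ has a *certificate of degree $D$* if, for some admissible $\overline p$,
$$\tau+\sum_iy_iu_i-\sum_j(\overline\beta_j+\hat\beta_jz_j)v_j=\sum_\pi\sigma_\pi(p,z)\,\pi(p)\quad\text{on }\mathbb R^{m+n}\times\mathcal S_\Gamma.\tag{11}$$
Here $\pi$ runs over the products of at most $D$ forms, including the empty product. Each $\sigma_\pi$ is a polynomial of degree at most $D$ that is nonnegative on $\mathbb R^{m+n}\times\mathcal S_\Gamma$.

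Such a certificate proves $\Phi(\Gamma)\le\tau$. The following bounds are of this type.

- The relaxation of [8] has degree 1: substitute $\omega_j=v_jz_j$ in its linear programming dual certificate.
- A feasible decision rule $t(z)$ of degree $D$ has a certificate of degree $D$, with $t_{ij}(z)$ as the multiplier of $\mu_{ij}+u_i-v_j$.
- Bounds obtained from pairwise products of constraints and from squares of affine functions, as in [2,18], have degree 2.

**Theorem 2.** *Fix $D\ge1$. For infinitely many $n$, there is an instance with $\Phi(\Gamma)=\overline\Phi(\Gamma)>0$ on which every $\tau$ with a certificate of degree $D$ satisfies*
$$\tau\ge2^{-D-5}\,n^{1/(2D+2)}\,\Phi(\Gamma).$$
*On the same instance, the relaxation of Theorem 1 has value at most $(1+\varepsilon)\Phi(\Gamma)$.*

**Proof.** *The instance.* Let $L=D+2$, let $b\ge4$ be an integer, and put $\nu=1+b+\dots+b^{L-1}$. Let $H\ge b^L$ be a large integer. There are $\nu$ identical blocks and one reserve source of supply 1.

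A block has two sources $A$ and $A'$, with supplies $1$ and $L-1-1/H$, and $L$ groups of customers. Group $k$ has $b^{k-1}$ customers, each with $\overline\beta_j=0$ and $\hat\beta_j=b^{1-k}$. Their unit cost is $0$ from their own $A$, $b^k$ from their own $A'$, and $b^k+H$ from every other source. Thus $n=\nu^2$ and (1) holds. Set $\Gamma=5\nu$.

Consider a block with group demands $s_k\in[0,1]$, and put $c_0=0$ and $c_k=b^k$ for $k\ge1$. If $A'$ were unlimited, duality would give the cost of the block as
$$\max_{u\ge0}\Big\{\sum_ks_k\min(u,c_k)-u\Big\}\le\sum_ks_kc_{k-1}.$$
The inequality holds because $\sum_ks_k\big(\min(u,c_k)-\min(u,c_{k-1})\big)\le u$. The right side counts the deviating customers outside group 1. If the block is *full*, meaning that all $s_k=1$, both sides equal $\nu-1$.

The actual supply of $A'$ suffices unless the block is full. A full block must import $1/H$ units at a surcharge $H$, which the reserve can provide, so it costs $\nu$. Hence $F(S)\le|S|$, with equality for unions of blocks. It follows that $\Phi(\Gamma)=\overline\Phi(\Gamma)=\Gamma$.

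In the scenario consisting of one full block, the reserve is used but not exhausted, so its price is zero. Complementary slackness and dual feasibility then force $u_A,u_{A'}\ge H$, and hence $v_j\ge H$ throughout the block. So every entry of an admissible $\overline p$, except that of the reserve, is at least $H$.

*From certificates to decision rules.* Suppose a fixed $\tau$ has certificates for a sequence $H\to\infty$. Set the price of the reserve to zero in (11), and absorb the forms that become constant into the multipliers. Call *local* the forms $p_k$, and the forms $\mu_{ij}+u_i-v_j$ with $i$ and $j$ in the same block. They do not depend on $H$. Every other form has a constant term at least $H$. After division by that term, it tends to 1.

On a small ball around the point $u_i=2$, $v_j=1$, all the forms are at least $1/2$ for large $H$, and the left side of (11) is bounded. So the multipliers are bounded on the product of this ball with $\mathcal S_\Gamma$. They lie in a finite-dimensional space of functions, hence a subsequence converges. In the limit we get an identity (11) with local forms only, and with supply $L-1$ at each $A'$.

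Fix $z$. In each nonzero term of this identity, the homogeneous part of highest degree in $p$ is nonnegative on the ball and not identically zero there. These parts cannot cancel, so every term has degree at most 1 in $p$. A polynomial of degree at most 1 that is nonnegative everywhere is constant. Thus the multipliers depend on $z$ only, and products of two or more forms do not occur.

Let $t_{ij}(z)$ be the multiplier of $\mu_{ij}+u_i-v_j$. Comparing coefficients shows that, for every $z\in\mathcal S_\Gamma$, $t(z)$ is a feasible plan for the limit supplies, ships only within blocks, and costs at most $\tau$. Its entries are polynomials of degree at most $D$.

*A lower bound for the rule.* For $J\subseteq\{2,\dots,L\}$, say that a block is in *state $J$* if exactly the customers of the groups in $\{1\}\cup J$ deviate. Let $k(J)=\max(\{1\}\cup J)$.

Choose one block, and fix a scenario with at most $4\nu$ deviations in the others. Let $a(J)$ be the shipment from $A$ to group 1 in state $J$, and let $\gamma(J)$ be the cost of the block. The function $a\ge0$ has degree at most $D$ in the $D+1$ indicators of $J$. Therefore $\sum_J(-1)^{|J|}a(J)=0$, and
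$$a(\emptyset)\le\sum_{|J|\text{ odd}}a(J).$$
We have $\gamma(\emptyset)\ge b(1-a(\emptyset))$. For $J\ne\emptyset$, group $k(J)$ receives at most $1-a(J)$ from $A$, so $\gamma(J)\ge b^{k(J)}a(J)$. Let $\mathcal J$ consist of $\emptyset$ and the sets of odd size, so that $|\mathcal J|=2^D+1$. Then
$$\sum_{J\in\mathcal J}b^{-k(J)}\gamma(J)\ge1.\tag{12}$$

Now put each block, independently, in state $J\in\mathcal J$ with probability $b^{1-k(J)}/|\mathcal J|$, and leave it without deviations otherwise. State $J$ has at most $2b^{k(J)-1}$ deviations, so a block has at most 2 on average.

For any given block, Markov's inequality shows that the other blocks have at most $4\nu$ deviations with probability at least $1/2$. On that event the scenario lies in $\mathcal S_\Gamma$, and by (12) the given block has conditional expected cost at least $b/|\mathcal J|$. Summing over the blocks gives
$$\tau\ge\mathbb E\Big[\mathbf 1_{z\in\mathcal S_\Gamma}\sum_{i,j}\mu_{ij}t_{ij}(z)\Big]\ge\frac{\nu b}{2(2^D+1)}>2^{-D-4}\,b\,\Gamma.$$

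Hence, for all large $H$, the number $2^{-D-4}b\Gamma$ has no certificate, and neither has any smaller number. Finally, $n\le4b^{2D+2}$ gives $b\ge\frac12n^{1/(2D+2)}$. The last assertion is Theorem 1. □

**Remark 3.** The proof gives no explicit value of $H$, and the size of our formulation on these instances grows with $\log H$. Also, Theorem 2 does not assert dominance on every instance. Relaxations that multiply by the budget constraint can go below $\overline\Phi(\Gamma)$ when $\Phi$ is not concave. Their constraints can be imposed together with (4)–(6).

### 4.2. The spacing of the levels

The proof of Theorem 1 bounds the relative error by $O(\sqrt{(q-1)\ln n})$. This order is sharp for the levels $\mathcal M(q)$ in the following range.

**Proposition 4.** *For all large $n$ and all $\eta=q-1\in[n^{-1/2},1/\ln n]$, there is an instance with $\Phi$ concave and*
$$\mathrm{LP}_{\mathcal M(q)}(y,1)\ge\big(1+\tfrac1{13}\sqrt{\eta\ln n}\big)\,\Phi(1).$$

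**Proof.** We shall have $\mu_{\min}=1$, which fixes the levels. Let $T$ be the first level that is at least $2/\eta$, and let $L=\lceil T\rceil\le5/\eta$. Take sources $-1,0,\dots,L$ of supply 1.

There are $L+1$ customers $j=0,\dots,L$ with fixed demand 1. Customer $j$ has cost 0 from source $j$. Its cost from source $j-1$ is $T$ if $j=0$, and 1 otherwise. The remaining $n'=n-L-1$ customers have nominal demand 0, deviation $1/n'$, and cost 0 from source $L$. All other costs equal $W=q^LT\ge T+L$.

Shifting supply along the chain gives $F(S)\le(T+L)|S|/n'$ for a set $S$ of uncertain customers. The prices $u_{-1}=0$, $u_j=v_j=T+j$, and $T+L$ at the uncertain customers give equality. So $\Phi$ is concave and $\Phi(1)=(T+L)/n'$.

Define a Markov chain by $Z_0=T$ and $Z_j=R(Z_{j-1}+1)$. At step $j$, it is multiplied by $q$ with probability $1/(\eta Z_{j-1})\le1/2$ and is otherwise unchanged. Take $X_{-1}=0$, and $X_j=Y_j=Z_j$, $z_j=\omega_j=0$ for $j=0,\dots,L$. At the uncertain customers take $Y=Z_L$, $z=1/n'$ and $\omega=\int_0^{1/n'}Z_L^*$. Rounding preserves the expectation of each ramp, so this defines a feasible point of the relaxation. Its value is $\int_0^{1/n'}Z_L^*$.

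Let $\delta=\sqrt{\eta\ln n/10}$, and let $\mathcal E$ be the event $Z_L\ge T+L+\delta L/2$. Let $\mathbb P'$ be the law obtained by multiplying all jump probabilities by $1+\delta$. Under $\mathbb P'$, the process $Z_j-(1+\delta)j$ is a martingale whose steps have conditional variance at most $2\eta Z_{j-1}$. Hence $Z_L$ has variance at most $6\eta L^2$. Chebyshev's inequality gives $\mathbb P'(\mathcal E)\ge1-24\eta/\delta^2\ge1/2$ for large $n$.

For a step with jump probability $\lambda\le1/2$, the likelihood ratio has conditional second moment $1+\delta^2\lambda/(1-\lambda)\le e^{\delta^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E)\ge\mathbb P'(\mathcal E)^2e^{-\delta^2L}\ge\tfrac14n^{-1/2}\ge1/n'.$$
The relaxation therefore has value at least $(T+L+\delta L/2)/n'\ge(1+\delta/4)\Phi(1)$. □

## 5. Conclusion

A single bound on each dual price can leave the recourse relaxation a factor close to $n/\Gamma$ above the hull bound. Geometrically spaced bounds reduce this factor to $1+\varepsilon$, keep the formulation exact and add no binary variable. They also give a single mixed integer approximation of the 2-stage problem. Certificates of fixed degree cannot provide such a guarantee, whatever admissible dual bounds they use.

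These are worst-case results. The constants have not been optimized, and we make no claim about solver times. We leave open whether $\operatorname{conv}(\mathcal P_W)$ has an exact extended formulation of polynomial size when the costs are written in binary.
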